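# On the Limits of Coarse-Trajectory Training for Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory-aware training fits a masked diffusion model (MDM) on states selected by its own confidences. To limit sample reuse, it takes far fewer steps than the sampler does, and existing guarantees do not cover this mismatch. We determine exactly what the resulting loss guarantees in the worst case. For every data-independent schedule of $K$ masking levels on $L$ tokens, the best factor by which the excess training loss bounds a decoder's KL error is the reciprocal of an optimal stopping value. It follows that *i)* drawing one level from each of $K\le L/2$ equal stages, an idealization of the PUMA recipe, gives the factor $(L/K)^K$; *ii)* sorting $K$ independent uniform levels gives $L$, the same as visiting every level; and *iii)* the optimum is $(L+1)/2$ for every $K$. The published recipe also fails exponentially. On a one-parameter family with very small confidence gaps, it needs $\Omega((L/K)^{K-2})$ samples before a nonzero gradient is likely, whereas random masking reaches any constant error with $O(L/K)$. For the idealized schedule, an exponential factor persists with constant confidence gaps. Finally, we give a $K$-call loss that is unbiased for the log-loss of a finer sampler that refreshes its order and carry at $K-1$ random steps.

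## 1 Introduction

Masked diffusion models (MDMs) (Sahoo et al., 2024; Shi et al., 2024) write a sequence by filling masked positions over many steps, usually the most confident first. Progressive unmasking (PU), instantiated by PUMA, trains the denoiser on the states this rule selects (Kim et al., 2026). PUMBA adds a hidden state, the *carry*, which is trained across steps (Madeira et al., 2026). Following the sampler step for step keeps each sample in the batch for hundreds of updates, and Madeira et al. find that the model then overfits. They therefore train on coarse trajectories and decode on fine ones. Their guarantee assumes that the two coincide, and they leave the transfer between them to experiment.

We study this transfer as a function of the *schedule*, the random list of masking levels at which training calls the denoiser. Its *transfer constant* is the smallest $C$ such that some decoder always has KL error at most $C$ times the excess training loss.

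First, we compute this constant for every data-independent schedule (Section 3.1). Second, we show that spreading the levels evenly over stages is exponentially worse than drawing them independently, and we find an optimal schedule (Section 3.2, Table 1). Third, we exhibit the exponential failure for carry-free denoisers that are exact conditionals of a joint distribution, including under the published recipe (Section 3.3).

| Schedule | Levels visited | Transfer constant |
|---|---|---|
| Aligned | all $L$ levels | $L$ |
| Fixed count | $0,U,\dots,(K-1)U$ | $\infty$ |
| Staged | one uniform level in each stage of $U$ levels | $U^K$ |
| Sorted | $K$ i.i.d. uniform levels | $L$ |
| Sorted, tilted | $K$ i.i.d. levels with law $\propto L-n$ | $(L+1)/2$, optimal |

*Table 1: Exact transfer constants. In the second and third rows, $L=KU$ and $U\ge2$. The last two rows hold for every $K\ge1$.*

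These results lead to a recipe that changes the schedule, the loss and the sampler together (Section 4). Under contraction and Polyak–Łojasiewicz assumptions like theirs, it extends the window bound of Madeira et al. to a sampler with more steps than the training trajectory.

## 2 Background

**Notation.** Let $\mathcal V$ be a vocabulary of $r\ge2$ tokens, excluding the mask, and let $p$ be the data distribution on $\mathcal V^L$, with $L\ge2$. A *state* $z=(A,x^A)$ consists of the revealed positions $A\subseteq\{1,\dots,L\}$ and their tokens. Its *level* is $|A|$.

A *denoiser* $f$ maps a state $z$ and a real vector $h$, the carry, to a new carry and a full-support distribution $f^i(\cdot\mid z,h)$ for each masked $i$. Its *ranking* lists the masked positions by decreasing confidence $\max_v f^i(v\mid z,h)$, with ties broken by index. Its error at position $i$ is
$$e_i(z,h)=\mathrm{KL}\bigl(p^i(\cdot\mid z)\,\Vert\,f^i(\cdot\mid z,h)\bigr).$$
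We call $f$ *consistent* if it ignores the carry and returns the conditionals of one joint distribution.

**Training along a schedule.** A schedule $\mathcal S$ is a random list of $K$ levels in $\{0,\dots,L-1\}$, independent of the sample $x\sim p$. Let $N_n$ be the multiplicity of level $n$, and let $R=\{n:N_n>0\}$. A trajectory starts fully masked, with a zero carry and the index order as its stored ranking. At level $n$, with state $z_n$ and stored carry $h_n$, it does the following.

1. If $n\in R$, it calls the denoiser on $(z_n,h_n)$ and stores the new carry and ranking.
2. It reveals the true token at the first masked position $I_n$ of the stored ranking.

This is PU with at most $K$ calls. Each call incurs the usual cross-entropy on all masked positions, with the inverse masking ratio $w_n=L/(L-n)$ as its weight. Subtracting the loss of the true conditionals on the same states leaves the *excess loss*
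$$\mathcal E(p,f)=\frac1K\,\mathbb E\sum_{n<L}N_n\,w_n\sum_{i\text{ masked in }z_n}e_i(z_n,h_n).$$

**Decoding.** The top-$u$ sampler draws the $u$ highest-ranked tokens independently at each step. More generally, a *decoder* is any map $\mathrm{Dec}$ from denoisers to distributions on $\mathcal V^L$. It may depend on the schedule, remask tokens and use unlimited computation, but it does not know $p$.

**Definition 1 (Transfer constant).** $C(\mathcal S)$ is the infimum of the numbers $C$ for which some decoder satisfies $\mathrm{KL}(p\,\Vert\,\mathrm{Dec}(f))\le C\,\mathcal E(p,f)$ for all $p$ and $f$. It is infinite if there is no such number.

## 3 Mapping the Space of Reveal Schedules

### 3.1 Transfer as an Optimal Stopping Problem

Suppose two tokens must agree, but the denoiser treats them as independent. The loss detects this only at a call where exactly one of them is masked. The denoiser controls the ranking, so it can postpone the pair until a call between the two is unlikely.

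We describe this choice by a *stopping rule*: a map $\sigma$ from sets of levels to $\{0,\dots,L-1\}$ such that whether $\sigma(R)=n$ depends only on $R\cap[0,n)$. Define
$$V(\mathcal S)=\min_\sigma\ \frac1K\,\mathbb E\bigl[w_\sigma N_\sigma\bigr].$$

**Proposition 1 (Informal).** *For every data-independent schedule, $C(\mathcal S)=1/V(\mathcal S)$. This gives the values in Table 1, and no such schedule has a constant below $(L+1)/2$.*

Formal statements and proofs are in Appendix A. The lower bound holds against every decoder. The upper bound uses a one-token-per-step sampler that updates its ranking and carry only occasionally. For consistent denoisers, it also holds for the ordinary top-1 sampler.

### 3.2 Staged and Sorted Levels

The staged schedule splits the levels into $K$ consecutive stages of length $U$ and draws one level from each, independently. It is the stage-indexed recipe of Kim et al. (2026) with levels rounded down, no confidence threshold, and the first reveal in index order.

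**Why stages fail.** Once a stage has had its call, the rest of that stage is certain to have none. Unless the call fell on the last level of the stage, the denoiser can place the pair next and avoid the loss. Otherwise it waits for the following stage. Training detects the error only if every stage before the last is unlucky, each with probability $1/U$.

The TinyGSM runs of Madeira et al. have $L\approx460$ and raise $K$ from 12 to 42. The staged constants at these sizes are $38^{12}\approx9\times10^{18}$ and $11^{42}\approx5\times10^{43}$. Over this range, refining the schedule weakens its worst-case guarantee.

**Why sorting works.** With independent uniform levels, the next level is always as likely to be visited as the last one, so waiting brings no advantage. Both schedules have $\mathbb E N_n=K/L$ at every level. The exponential difference comes entirely from the dependence between levels.

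### 3.3 Failure Modes of Stage-Indexed Training

The general lower bound lets the denoiser record past levels in its carry. The exponential failure does not require this (proofs in Appendix B).

**Proposition 2 (Informal).** *Let $L=KU$ with $K\ge3$ and $U\ge2$.*

*(i) There is a one-parameter family of consistent denoisers on which the published recipe, at fixed $K$, produces a nonzero gradient with probability $O(U^{2-K})$ per sample. Until then, half of the generated sequences are invalid. Random masking reaches expected error $\epsilon$ with $O(U/\epsilon)$ samples.*

*(ii) For the staged schedule, there is a consistent denoiser on binary tokens with excess loss at most $L(5/8)^{K-2}$, whose samples are invalid with probability above $0.49$. The bound survives perturbing the confidences used for ranking by less than $1/64$.*

Part (i) includes the random initial reveal, the rounding and the threshold of the published recipe, but its confidence gaps are exponentially small. Part (ii) shows that the mechanism does not rest on near ties. In both examples, the gradient or excess loss is exactly zero on all but an exponentially small fraction of trajectories, so a longer backpropagation window cannot help.

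## 4 A Recipe for Fine-Grained Decoding

The remaining factor of order $L$ comes from spreading the loss over all masked positions. We remove it by supervising only the positions that the *previous* call had placed next.

**Sampler.** Let $L=Ju$, and fix a set $R\subseteq\{0,\dots,J-1\}$ of refresh steps. The *delayed sampler* starts as in Section 2. At step $j$, it selects the first $u$ masked positions $S_j$ of the stored ranking. It calls the denoiser on the current state $z_j$ and stored carry $h_j$, and draws the tokens at $S_j$ independently. If $j\in R$, it then stores the new carry and ranking. Token probabilities are thus recomputed at all $J$ steps.

**Training objective.** For $1\le K\le J$, draw a uniform $K$-subset $R$ of the steps and run this procedure with the true tokens. Only the $K$ steps in $R$ need a call. The loss is
$$\widehat{\mathcal L}=\frac JK\sum_{j\in R}\ell_j,\qquad \ell_j=\sum_{i\in S_j}-\log f^i(x^i\mid z_j,h_j).$$

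**Proposition 3 (Informal).** *For every denoiser, $\mathbb E\widehat{\mathcal L}-H(p)$ equals the KL error of the $J$-step delayed sampler, averaged over $K-1$ random refreshes. Assume also a contractive carry, and backpropagate through windows of $W$ calls. At a zero of the truncated gradient where the rankings are locally constant and a Polyak–Łojasiewicz condition holds, this error is within $O((J/W-J/K)^2)$ of its infimum.*

At $K=J$ this is the rate of Madeira et al. For smaller $K$, the bound already vanishes at $W=K$, however many steps the sampler takes (Appendix C).

## 5 Related Work

**Masked losses and joint distributions.** Shih et al. (2022) match the training masks to the conditionals used at inference, and Li et al. (2024) analyze the statistical efficiency of masking strategies. Cai and Shi (2026) characterize when a blockwise masked loss controls the joint KL. Sheriff (2026) gives end-to-end guarantees for mask distributions fixed before training. In our setting the denoiser under evaluation chooses its own masks, which is the source of the exponential factor.

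**Parallel decoding.** Chen et al. (2025) and Webb et al. (2026) study the error of drawing several tokens independently from exact conditionals. The error we study arises in training and remains at one token per step. Concentrating a dependence at one level with a parity or a code is a standard device in this literature.

**Trajectory likelihoods.** Turok et al. (2026) and Madeira et al. (2026) prove the single-path likelihood identity that we reuse. Subsampling the steps of an order chosen in advance goes back to Uria et al. (2014). In our estimator, the subsampled calls also determine the order and the carry. Najafgholizadeh (2026) measures transfer from coarse random plans to finer sampling empirically.

**Optimal stopping.** We use the envelope of Snell (1952) and a multiplicative dual in the style of Jamshidian (2007). The contest between schedule and denoiser resembles the inspection game of Dresher (1962). That waiting is useless against exchangeable calls is an instance of predictable sampling (Kallenberg, 1988). Appendix D discusses the closest work.

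## 6 Conclusion

Under the standard loss, a few sorted independent levels give the same worst-case guarantee as full alignment, while one level per stage gives an exponentially weaker one. The transfer constant is governed by how well the denoiser can predict the next call.

**Limitations and Future Work.** Our lower bounds are worst-case constructions, and we have not tested whether trained transformers behave this way. The positive results concern expected losses and exclude confidence thresholds. For inconsistent denoisers, they cover the modified samplers and not top-$u$ itself. We prove the constant-gap example only for the staged schedule, without the random initial reveal.

## A Theory for reveal schedules

**Setting.** For a fixed set $R$, the *lazy sampler* follows the two-step loop of Section 2, except that it draws the token at $I_n$ from $f^{I_n}(\cdot\mid z_n,h_n)$. It calls the denoiser at every level, but stores the carry and ranking only at levels in $R$. Let $q_R$ be its output distribution.

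**Lemma 1 (Likelihood identity).** *Fix $R$ and build the training trajectory from $x\sim p$. Given $z_n$, the sample has law $p(\cdot\mid z_n)$, and*
$$\mathrm{KL}(p\,\Vert\,q_R)=\sum_{n<L}\mathbb E\,e_{I_n}(z_n,h_n).$$

*Proof.* By induction on the level, every sequence that agrees with $z_n$ produces the same trajectory up to $z_n$, with the same $h_n$ and $I_n$. This gives the first claim. It also shows that each $x$ has a single sampling path, so $q_R(x)=\prod_n f^{I_n}(x^{I_n}\mid z_n,h_n)$. The chain rule gives $p(x)=\prod_n p^{I_n}(x^{I_n}\mid z_n)$. Take the expected logarithm of the ratio. ∎

**Theorem 1 (Transfer constant).** *For every schedule, $C(\mathcal S)=1/V(\mathcal S)$, with $1/0=\infty$. If $V(\mathcal S)>0$, a mixture of lazy samplers attains this constant. For consistent $f$, the top-1 sampler satisfies the same bound.*

*Proof.* Write $V=V(\mathcal S)$.

*Upper bound.* Assume $V>0$. Let $\mathcal G_n$ be generated by $R\cap[0,n)$, and put $Z_n=w_n\mathbb E[N_n\mid\mathcal G_n]/K$. Up to null sets, stopping rules are the stopping times of this filtration, so $V=\min_\sigma\mathbb E Z_\sigma$. Backward induction gives $V=Y_0$, where
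$$Y_{L-1}=Z_{L-1},\qquad Y_n=\min\bigl\{Z_n,\ \mathbb E[Y_{n+1}\mid\mathcal G_n]\bigr\}.$$
Define
$$M_0=V,\qquad M_{n+1}=\frac{M_n\,Y_{n+1}}{\mathbb E[Y_{n+1}\mid\mathcal G_n]},$$
with $0/0=0$. If $M_n\le Y_n$, then $M_n$ is at most the denominator. Hence the denominator vanishes only where $M_n=0$, and $M_{n+1}\le Y_{n+1}$. By induction, $M$ is a martingale with $0\le M_n\le Z_n$.

The decoder draws $R$ from the schedule reweighted by the density $M_{L-1}/V$, and then samples from $q_R$. Let $D_n$ be the expectation over $x$ alone of $\sum_i e_i(z_n,h_n)$, summed over the masked positions. The pair $(z_n,h_n)$ depends on $R$ only through $R\cap[0,n)$, so $D_n$ is $\mathcal G_n$-measurable. Convexity of KL and Lemma 1 give
$$\mathrm{KL}(p\,\Vert\,\mathrm{Dec}(f))\le\frac1V\sum_n\mathbb E[M_{L-1}D_n]=\frac1V\sum_n\mathbb E[M_nD_n]\le\frac1V\sum_n\mathbb E[Z_nD_n]=\frac{\mathcal E(p,f)}V.$$
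If $f$ consists of the conditionals of $q$, then by the chain rule every $q_R$ and the top-1 sampler have law $q$.

*Lower bound.* Fix an optimal rule $\sigma$. We construct a set $T$ and rankings such that, on every trajectory, $\sigma(R)$ is the only level with exactly one masked position of $T$.

If $\sigma\equiv0$, take $T=\{1\}$ and the index order. Otherwise $\sigma\ge1$ everywhere, and we take $T=\{\sigma(\emptyset),\sigma(\emptyset)+1\}$. The carry records the levels visited so far. At a call at level $n$, the ranking is as follows.

- If both positions of $T$ are masked, let $d_n=\sigma(R\cap[0,n])$. Rank $d_n-n-1$ other masked positions first, then $T$, then the rest.
- If one position of $T$ is masked, rank it first.
- Otherwise, use any ranking.

Let $n<\sigma(R)$. The sets $R$ and $R\cap[0,n]$ agree below $n+1$. Therefore $d_n>n$, and $d_n=n+1$ exactly when $\sigma(R)=n+1$. Since also $d_n\le L-1$, the first case is well defined.

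By induction on $n<\sigma(R)$, both positions are masked at level $n$, and the ranking in force would reveal the first of them on reaching level $d_n$. Before the first call, this holds by the choice of $T$. At a call, it holds by construction. At any other level, $d_n=d_{n-1}$. The first position is thus revealed on reaching level $\sigma(R)$, and the second immediately afterward.

Let $f_\eta$ realize these rankings with predictions within $\eta$ of uniform. Identify $\mathcal V$ with $\mathbb Z_r$, and let $p_c$ be uniform on $\{x:\sum_{i\in T}x^i=c\}$. Its one-position conditionals are uniform, except that a lone masked position of $T$ is determined. Hence $\mathcal E(p_c,f_\eta)\to V\log r$ as $\eta\to0$, for every $c$.

The $r$ supports are disjoint, so $\mathrm{Dec}(f_\eta)$ gives one of them mass at most $1/r$. For that $c$, the KL error is at least $\log r$. Letting $\eta\to0$ gives $C(\mathcal S)\ge1/V$. ∎

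**Theorem 2 (Values and optimum).**

*(i) Every schedule has $C\ge(L+1)/2$.*

*(ii) For $K$ i.i.d. levels with a full-support law $\nu$, $C=1/\min_n w_n\nu(n)$. This is $L$ for uniform $\nu$, and $(L+1)/2$ for $\nu(n)=2(L-n)/(L(L+1))$.*

*(iii) Visiting each of the $L$ levels once gives $C=L$.*

*(iv) If $L=KU$ with $U\ge2$, the fixed-count schedule has $C=\infty$, and the staged schedule has $C=U^K$.*

*Proof.* (i) Constant rules give $V/w_n\le\mathbb E N_n/K$. Sum over $n$ and use $\sum_n1/w_n=(L+1)/2$.

(ii) Condition on which draws lie below $n$ and on their values. This determines whether $\sigma=n$. The other draws are i.i.d. from $\nu$ conditioned on $[n,L)$, so $N_n/\nu(n)$ and $N_{L-1}/\nu(L-1)$ have the same conditional mean. Summing over $n$,
$$\mathbb E\bigl[N_\sigma/\nu(\sigma)\bigr]=\mathbb E\bigl[N_{L-1}/\nu(L-1)\bigr]=K.$$
Hence $V\ge\min_nw_n\nu(n)$, and a constant rule attains equality.

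(iii) Here $K=L$ and $N_n=1$, so $V=\min_nw_n/L=1/L$.

(iv) The fixed-count schedule never visits level 1, so $V=0$. For the staged schedule, let $n_k\in\{(k-1)U,\dots,kU-1\}$ be the $k$-th level.

Consider the rule that stops at $n_k+1$ for the first $k<K$ with $n_k<kU-1$, and at $(K-1)U$ if there is no such $k$. In the first case $N_\sigma=0$. The second case has probability $U^{1-K}$. In it, $w_\sigma=K$, and $N_\sigma=1$ with probability $1/U$. Thus $V\le U^{-K}$.

Conversely, take any rule $\sigma$. Let $R^*=\{U-1,2U-1,\dots,KU-1\}$, and suppose that $n=\sigma(R^*)$ lies in the $k$-th stage. With probability $U^{-k}$, we have $n_j=jU-1$ for all $j<k$ and $n_k=n$. On this event $R$ agrees with $R^*$ below $n$, so $\sigma(R)=n$ and $N_\sigma=1$. Since $w_n\ge K/(K-k+1)$,
$$\frac1K\mathbb E[w_\sigma N_\sigma]\ge\frac{U^{-k}}{K-k+1}\ge U^{-K}.$$
The last step uses $j+1\le U^j$ for $j\ge0$. ∎

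## B Two examples with consistent denoisers

**Setting.** Throughout, $L=KU$ with $K\ge3$ and $U\ge2$. We write $\chi_B(x)=\prod_{i\in B}x^i$. A call *exposes* a set $T$ if exactly one position of $T$ is masked.

### B.1 The published recipe

We follow the description of the PUMA recipe in Madeira et al. (2026), at fixed $K$. The first call takes place after $\mathrm{round}(\xi)$ uniformly random positions are revealed, with $\xi$ uniform on $[0,U)$. After a call at level $n$, let $s=\lfloor n/U\rfloor$. If $s=K-1$, the sample is retired. Otherwise, the most confident positions are revealed up to level $\min\{\mathrm{round}(\xi),L-1\}$, with a fresh $\xi$ uniform on $[(s+1)U,(s+2)U)$. Positions with confidence above $0.9$ are revealed as well.

**Lemma 2 (Prescribed rankings).** *For every real function $\Phi$ on sets of positions, there is a full-support distribution $\rho$ on $\{\pm1\}^L$ with the following property. At every state with revealed set $A$, the conditionals of $\rho$ rank $i$ above $j$ whenever $\Phi(A\cup\{i\})>\Phi(A\cup\{j\})$.*

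*Proof.* Add a constant to make $\Phi$ positive. For small $\eta>0$, let
$$\rho(x)=2^{-L}\Bigl(1+\sum_{B\ne\emptyset}\eta^{L+1-|B|}\,\Phi(B)\,\chi_B(x)\Bigr).$$
This is a full-support distribution. Summing out the masked coordinates gives
$$\mathbb E[x^i\mid x^A]=\frac{\sum_{B\subseteq A}\eta^{L-|B|}\,\Phi(B\cup\{i\})\,\chi_B(x)}{1+O(\eta)}.$$
The term $B=A$ dominates, so $|\mathbb E[x^i\mid x^A]|=\eta^{L-|A|}\bigl(\Phi(A\cup\{i\})+O(\eta)\bigr)$. The confidence is $(1+|\mathbb E[x^i\mid x^A]|)/2$. There are finitely many states, so one small $\eta$ works for all of them. ∎

**Theorem 3 (Exponential stall).** *There are a distribution $p$ over a four-token vocabulary and consistent denoisers $(f_\theta)_{\theta\in\mathbb R}$ with the following properties. Call a sequence invalid if it lies outside the support of $p$.*

*(i) For every $u$, the top-$u$ sampler of $f_0$ is invalid with probability $1/2$.*

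*(ii) Under the published recipe, SGD started at $\theta=0$ stays there for $m$ samples with probability at least $1-\tfrac32mU^{2-K}$, for any step sizes and window.*

*(iii) Under standard MDM training from $\theta=0$, after $m$ single-sample SGD steps of size one, the top-1 sampler is invalid with expected probability at most $(U+3)/(2m+2)$.*

*Proof.* Fix a set $T$ of $U+2$ positions. Call $n$ a *hold* level if $n<2U$ or $n\equiv-1\pmod U$, and a *release* level otherwise. Let $\kappa(B)$ be the sum of the two smallest elements of $(T\setminus B)\cup\{L+1,L+2\}$. Apply Lemma 2 to
$$\Phi(B)=|B\cap T|-2\kappa(B)\,\mathbf 1\{|B|-1\text{ is a hold level}\}.$$
When at least two positions of $T$ are masked, call the two smallest the *keys*. Revealing a key increases $\kappa$ by at least one, and revealing any other position leaves it unchanged. At a hold level, $\rho$ therefore ranks the other positions of $T$ first and the keys last. At a release level, it ranks all masked positions of $T$ first.

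Tokens are pairs $(x^i,y^i)\in\{\pm1\}^2$. Let $f_\theta$ be the conditionals of
$$q_\theta(x,y)=\rho(x)\,2^{-L}\bigl(1+\tanh(\theta)\,\chi_T(y)\bigr),$$
and let $p=\lim_{\theta\to\infty}q_\theta$. A sequence is valid exactly when $\chi_T(y)=1$. At a call that does not expose $T$, each masked $y^i$ is uniform. The output then does not depend on $\theta$, the ranking is that of $\rho$, and no confidence exceeds $1/2$.

(i) Under $f_0$, every $y^i$ is drawn as a fresh uniform bit.

(ii) Generate the levels without the threshold, and let $F$ be the event that no call occurs at a release level. On $F$, the calls at levels $2U$ and above must be at $3U-1,4U-1,\dots,KU-1$. Each of these $K-2$ transitions has conditional probability at most $1/U$, except the last, where the cap raises it to $3/(2U)$. Hence $\Pr(F)\le\frac32U^{2-K}$.

Outside $F$, let $n\le L-2$ be the first release level visited. The initial reveal has at most $U$ positions, so it leaves two keys and at most $U$ other masked positions of $T$. The hold calls keep the keys masked until level $n$. They also reveal the rest of $T$ by then, since $n\ge2U$.

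At level $n$, the keys are thus the two top-ranked positions. Either the sample is retired, or the next level is at least $(\lfloor n/U\rfloor+1)U\ge n+2$ and both are revealed together. No call exposes $T$, so the threshold never fires and every gradient is zero. A union bound over the samples gives the claim.

(iii) Standard training draws $t$ uniformly from $[0,1]$, masks each position with probability $t$, and weights the loss by $1/t$. It exposes $T$ with probability
$$\int_0^1|T|\,t(1-t)^{|T|-1}\,dt=\frac1{U+3}.$$
Put $a=e^{2\theta}$. An exposing step increases $\theta$ by $(1-\tanh\theta)/t\ge2/(1+a)$. For $a\ge1$, it therefore increases $a$ by at least $4a/(1+a)\ge2$. Other steps change nothing.

After $b$ exposing steps, the top-1 sampler, whose law is $q_\theta$, is invalid with probability $1/(1+a)\le1/(2b+2)$. The count $b$ is binomial, so $\mathbb E[1/(b+1)]\le(U+3)/(m+1)$. ∎

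### B.2 Constant confidence gaps

**Theorem 4 (Robust example).** *There are a distribution $p$ on $\{\pm1\}^L$ and a consistent denoiser $f$ such that, under the staged schedule,*
$$\mathcal E(p,f)\le L\Bigl(\frac14+\frac3{4U}\Bigr)^{K-2},$$
*while every top-$u$ sampler of $f$ leaves the support of $p$ with probability $255/512$. The bound still holds if each confidence is changed by less than $1/64$ before ranking.*

*Proof.* Let $P_k=\{1,\dots,kU-1\}$. For $2\le k\le K-1$, block $k$ is $P_k\setminus P_{k-1}$. Its first position $a_k$ is its *head*, its last position $b_k$ is its *tail*, and the others form its *body*.

Draw signs $y^i$ independently across blocks. Within a block, the head has mean $1/2$, and the body signs have mean $3/8$ and are independent of everything else. The tail has mean $0$ if $y^{a_k}=1$ and mean $3/4$ otherwise, so its overall mean is $3/16$. The tokens of block $k$ are
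$$x^i=g_k\,y^i,\qquad g_2=1,\qquad g_{k+1}=x^{b_k}.$$
Under the model distribution $q$, all remaining tokens are independent. They have mean $1/2$ on $P_1$, mean $1/16$ on $T=\{L-1,L\}$, and mean $0$ elsewhere. Let $f$ be the conditionals of $q$. The data distribution $p$ is the same, except that $x^L=x^{L-1}$.

Every top-$u$ sampler draws the two tokens of $T$ independently, so they differ with probability $2\cdot\frac{17}{32}\cdot\frac{15}{32}=\frac{255}{512}$. The denoiser is exact at calls that do not expose $T$. At an exposing call, its total error is at most $\log(32/15)<1$. Since $w_n\le L$, it suffices to bound the probability that some call exposes $T$.

Define the *bias* of a masked position as $|\mathbb E_q[x^i\mid z]|$, so its confidence is $(1+\text{bias})/2$. A difference in bias of at least $1/16$ survives the allowed perturbations.

Call $k\in\{2,\dots,K-1\}$ *good* if $n_k<kU-1$ and $y^{a_k}=1$. These events are independent, each with probability $\frac34(1-\frac1U)$. So there is no good index with probability $(\frac14+\frac3{4U})^{K-2}$. We show that otherwise $T$ is never exposed.

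We claim that, for $k\ge2$ up to the first good index, the revealed set $A$ at call $k$ satisfies
$$P_{k-1}\cup\{a_k\}\subseteq A\subseteq P_k,\qquad b_k\in A\text{ only if }A=P_k.\tag{B.1}$$
Under (B.1), the revealed tokens determine $g_k$ and the revealed signs. The only masked sign that depends on them is $y^{b_k}$, if it is masked. At a call $k$ before the first good index, the biases are therefore as follows.

| Masked positions | $k=1$ or $A=P_k$ | $k\ge2$, $A\ne P_k$ (so $y^{a_k}=-1$) |
|---|---|---|
| Rest of $P_k$, and $a_{k+1}$ | $1/2$ | at least $3/8$ |
| Body of block $k+1$ | $3/8$ | $9/32$ |
| Tail $b_{k+1}$ | $3/16$ | $9/64$ |
| All others, including $T$ | at most $3/32$ | at most $9/128$ |

Consecutive rows differ by at least $1/16$, so they are revealed in this order. The first row ends at level $kU$, and the third ends at level $(k+1)U-1$. Since $n_{k+1}$ lies between these levels, (B.1) holds at call $k+1$. At the first call $A\subseteq P_1$, which starts the induction.

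At the first good index $k$, the tail $b_k$ is masked and has bias $0$, and so does every later block. The only nonzero biases are $3/8$, on the $kU-2-n_k$ masked body positions, and $1/16$, on $T$. The next step reveals at least $kU-n_k$ positions, so it reveals both positions of $T$. ∎

## C Theory for the delayed sampler

**Setting.** We use the notation of Section 4, with a denoiser $f_\theta$. Let $\tilde q_{\theta,R}$ be the law of the delayed sampler. For a uniform $(K-1)$-subset $R'$ of $\{0,\dots,J-2\}$, define
$$G(\theta)=\mathbb E_{R'}\,\mathrm{KL}(p\,\Vert\,\tilde q_{\theta,R'}).$$
By convexity, $G$ bounds the KL error of the sampler that draws its own $R'$. For $W$ dividing $K$, let $g_W(\theta)$ be the expected gradient of $\widehat{\mathcal L}$ with the rankings held fixed and the carry detached after every $W$ calls.

**Assumption 1 (Regularity and contraction).** The denoiser is differentiable in $(\theta,h)$. On every training trajectory, the rankings are constant in a neighborhood of $\theta$, and at each call the new carry $h'$ and the loss satisfy
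$$\|\partial h'/\partial h\|\le\gamma<1,\qquad\|\partial h'/\partial\theta\|\le C_h,\qquad\|\partial\ell_j/\partial h\|\le C_L.$$

**Theorem 5 (Coarse training, fine decoding).** *For every $\theta$, $\mathbb E\widehat{\mathcal L}=H(p)+G(\theta)$. Suppose further that Assumption 1 holds at $\theta$, that $g_W(\theta)=0$, and that $\frac12\|\nabla G(\theta)\|^2\ge\mu\,(G(\theta)-\inf G)$ for some $\mu>0$. Then*
$$G(\theta)-\inf G\le\frac{B^2}{2\mu}\Bigl(\frac JW-\frac JK\Bigr)^2,\qquad B=\frac{C_LC_h}{(1-\gamma)^2}.$$

*Proof.* As in Lemma 1, $\sum_{j<J}\ell_j=-\log\tilde q_{\theta,R}(x)$. Because $S_j$ is selected before the refresh, $\ell_j$ depends on $R$ only through $R\cap[0,j)$. Exchanging the steps $j$ and $J-1$ preserves this set and the law of $R$. Therefore
$$\mathbb E\bigl[\mathbf 1\{j\in R\}\,\ell_j\bigr]=\mathbb E\bigl[\mathbf 1\{J-1\in R\}\,\ell_j\bigr].$$
Summing over $j$ and using $\Pr(J-1\in R)=K/J$ gives
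$$\mathbb E\widehat{\mathcal L}=\mathbb E\bigl[-\log\tilde q_{\theta,R}(x)\ \big|\ J-1\in R\bigr].$$
Under this conditioning, $R\setminus\{J-1\}$ has the law of $R'$, and a refresh at the last step has no effect. This proves the identity.

The rest follows the truncation argument of Madeira et al. (2026). A carry path of lag $l\ge1$ contributes at most $C_LC_h\gamma^{l-1}$ to the norm of the gradient of $\ell_j$. A call at position $s\in\{0,\dots,W-1\}$ of its window loses only the lags $l>s$, whose total is at most $C_LC_h\gamma^s/(1-\gamma)$. Each window thus loses at most $B$, and the first loses nothing. With the weight $J/K$,
$$\|\nabla G(\theta)\|=\|\nabla G(\theta)-g_W(\theta)\|\le\frac JK\,B\Bigl(\frac KW-1\Bigr).$$
The assumed inequality then gives the bound. ∎

## D Relation to the closest work

**PUMA: from a preserved minimizer to a quantitative guarantee.** Kim et al. (2026) show that the true conditionals minimize the loss on the states that PU visits. Theorems 1 and 2 determine how much this implies about generation. Kim et al. also prove an exponential advantage over random masking for oracle trajectories that reveal one token at a time. Theorem 3 gives an exponential separation in the opposite direction for their coarse, randomized recipe. Kim and No (2026) report empirical failures of confidence-aligned training on addition, which we do not attribute to the present mechanism.

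**PUMBA: from an aligned sampler to a finer one.** The window theorem of Madeira et al. (2026) requires the same reveal rule in training and inference, and a loss on committed positions only. Theorems 1 and 2 give the best possible bound in terms of the all-position excess loss, for any data-independent schedule. Theorem 5 recovers a window bound with fewer training calls than sampling steps, at the price of refreshing the order and carry less often.

**MetaState: random counts with a random order.** Xia et al. (2026) use Dirichlet–multinomial reveal counts, which are closely related to sorted levels. Their reveal order is random, so the denoiser cannot react to earlier counts. Our results show that the dependence between counts becomes decisive, in the worst case, once the denoiser chooses the order.
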